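# Measuring the Range of the Repulsive Loss in MMD-GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

The repulsive loss trains the discriminator of an MMD-GAN without ever comparing a real sample with a generated one. This study determines how much such a loss can detect. We consider its optimal population value for the Gaussian kernel, over all 1-Lipschitz discriminators with $d$ outputs, and obtain two results.

First, for arbitrary data with finite second moment, we prove a threshold at mass one half. If some discriminator leaves less than half of the data in every ball of radius $\rho\le1$, the optimal value dominates a multiple of $\rho$ times the Wasserstein distance truncated at $\rho$. If every discriminator leaves more than half in some such ball, a generator can place a constant fraction of its mass anywhere while the value stays $O(\rho^2)$. The constants depend only on the margin from one half.

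Second, for log-concave data in $\mathbb R^n$, we compute the optimal value against every generator up to universal constants. For such data, $d\le n$ outputs retain an $\Omega(d/n)$ fraction of the value attainable with any number of outputs, and a Gaussian example shows that this is tight.

## 1 Introduction

A generative adversarial net (GAN) (Goodfellow et al., 2014) is usually understood through the discrepancy that its optimal discriminator measures. For the original loss this is the Jensen–Shannon divergence, and for the Wasserstein loss it is a transport distance (Arjovsky et al., 2017). For MMD-GAN it is the maximum mean discrepancy (MMD) (Gretton et al., 2012) under a learned kernel (Li et al., 2017; Bińkowski et al., 2018).

Wang et al. (2019) replaced the usual, attractive discriminator loss of MMD-GAN by a repulsive loss, which spreads the real samples and contracts the generated ones. They reported better images, and found that several discriminator outputs work better than one. Their analysis concerns the dynamics near a perfect generator. It does not say which discrepancy the new loss measures, which errors it can miss, or how much additional outputs can help.

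In this paper, we answer these questions for Lipschitz discriminators. The repulsive loss has a *range*, set by how widely a discriminator can spread half of the data. Within this range it responds at least linearly to transport errors, while the attractive loss responds at most quadratically. Beyond it, arbitrarily distant outliers can go almost unnoticed. Changing the bandwidth or the Lipschitz constant cannot remove this limit, and additional outputs relax it at most by the square root of their number. For log-concave data we also determine the optimal loss against every generator, up to universal constants.

Section 2 fixes the setting. Section 3 gives the bounds for arbitrary data, and Section 4 gives the formula for the optimal loss and its dependence on the output dimension. Section 5 works out examples, and Section 6 relates the results to earlier work. The longer proofs are in the appendices.

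## 2 MMD-GAN with Repulsive Loss

In this section, we define the losses and their optimal values. Let $P$ be the data distribution and $Q$ the generator distribution. All distributions are on $\mathbb R^n$ and have finite second moments. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

Let $\mathcal D_d$ be the set of 1-Lipschitz maps $D:\mathbb R^n\to\mathbb R^d$. Put $k(a,b)=e^{-|a-b|^2/2}$ and $k_D(x,y)=k(D(x),D(y))$. Using Lipschitz constant $L$ and bandwidth $b$ is equivalent to multiplying all samples by $L/b$.

With independent $x,x'\sim P$ and $y,y'\sim Q$, the losses of Wang et al. (2019) are

$$L_G^{\rm mmd}=\mathbb E k_D(x,x')-2\mathbb E k_D(x,y)+\mathbb E k_D(y,y'),$$

$$L_{D,\lambda}=\lambda\mathbb E k_D(x,x')-(\lambda-1)\mathbb E k_D(x,y)-\mathbb E k_D(y,y').$$

The attractive loss is $\lambda=-1$, and the repulsive loss is $\lambda=1$. We study

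$$V_{d,\lambda}(P,Q)=\sup_{D\in\mathcal D_d}(-L_{D,\lambda}),\qquad R_d=V_{d,1}.$$

A constant discriminator makes both losses zero. Against it the generator cannot improve, and $V_{d,\lambda}$ is the most that the discriminator can gain by deviating. Thus $Q$ and a constant discriminator form an $\varepsilon$-Nash equilibrium exactly when $V_{d,\lambda}(P,Q)\le\varepsilon$.

Let $\Psi(x)=k(\cdot,D(x))$ be the feature map, and write $\mu_P=\mathbb E_P\Psi$. The vectors $\Psi(x)$ have unit norm and nonnegative inner products, and

$$\|\Psi(x)-\Psi(y)\|^2\le\min\{2,|D(x)-D(y)|^2\}.\tag{1}$$

We have $L_G^{\rm mmd}=\|\mu_P-\mu_Q\|^2$ and $\operatorname{Var}_P\Psi=1-\|\mu_P\|^2$. Set $\beta=(1+\lambda)/2$ and $H(D)=\langle\mu_Q-\mu_P,\mu_P\rangle$. Expanding the losses gives

$$-L_{D,1}=\operatorname{Var}_P\Psi-\operatorname{Var}_Q\Psi,\qquad -L_{D,\lambda}=2\beta H(D)+L_G^{\rm mmd}.\tag{2}$$

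Define the *spread* $s_d=s_d(P)\in[0,1]$ by $s_d^2=\sup_{D\in\mathcal D_d}\operatorname{Var}_P\Psi$. Then $R_d(P,Q)\le s_d^2$, with equality when $Q$ is a point mass. Moreover,

$$s_{d'}^2\le\lceil\min(d',n)/d\rceil\,s_d^2.\tag{3}$$

To see this, split the outputs into blocks of size at most $d$ and use $1-\prod_jk_j\le\sum_j(1-k_j)$. If $d'>n$, first replace $D$ by the identity, which does not decrease any distance.

Finally, $W_2$ denotes the quadratic Wasserstein distance. The truncated distance is $W^{(t)}(P,Q)=\inf\mathbb E\min(|x-y|,t)$, where the infimum is over couplings of $P$ and $Q$.

## 3 Range of the Repulsive Loss

In this section, we identify the scales at which the repulsive loss controls transport distance. Fix $d\ge1$, $\rho>0$ and $0<\delta\le1/2$, and consider two opposite conditions on the data.

**Assumption 1 (dispersion).** We have $\rho\le1$, and some $h\in\mathcal D_d$ satisfies $P(|h-z|\le\rho)\le\frac12-\delta$ for every $z\in\mathbb R^d$.

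**Assumption 2 (concentration).** Every $h\in\mathcal D_d$ satisfies $P(|h-z|\le\rho)\ge\frac12+\delta$ for some $z\in\mathbb R^d$.

**Proposition 1.**

*(a) Under Assumption 1, every $Q$ satisfies*

$$R_d(P,Q)\ge c\,\delta^4\rho\,W^{(\rho)}(P,Q).$$

*(b) Under Assumption 2, there is a distribution $Q_0$ such that, for every distribution $N$ and every $d'\ge1$,*

$$R_{d'}\big(P,\,(1-\delta^2)Q_0+\delta^2N\big)\le C\delta^{-2}\lceil d'/d\rceil\,\rho^2.$$

Part (a) is proved in Appendix A and part (b) in Appendix B.

Part (b) is a converse to part (a). Let $N$ be a point mass at $y$, with $|y|\to\infty$. The test function $(t-|x-y|)_+$ shows that the generator in (b) has $W^{(t)}(P,Q)\ge\delta^2t-o(1)$. Under Assumption 2, an inequality $R_{d'}\ge\gamma\,tW^{(t)}$ with $\gamma>0$ can therefore hold for all $Q$ only if

$$t\le C\delta^{-2}\gamma^{-1/2}\lceil d'/d\rceil^{1/2}\rho .$$

The range is thus bracketed by the concentration radii just below and just above mass one half. These radii are versions of the observable diameter of Gromov (1999). Assumption 2 rescales with the data, so the upper limit, in the original data units, does not depend on the bandwidth or the Lipschitz constant.

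The level one half cannot be changed, as the following consequence shows (Appendix C.3).

**Corollary 1.** *Fix $P$ and $d\ge1$. There is a $\gamma>0$ with $R_d(P,Q)\ge\gamma W^{(1)}(P,Q)$ for all $Q$ if and only if every atom of $P$ has mass less than $1/2$. If an atom has mass greater than $1/2$, then $R_d(P,Q)=0$ for some $Q\ne P$.*

For comparison, Eq. 1 gives $\|\mu_P-\mu_Q\|\le\sqrt2\,W^{(1)}$. Hence $R_d\le2\sqrt2\,W^{(1)}$, so the linear dependence in Corollary 1 is optimal. The attractive loss satisfies $V_{d,-1}\le2(W^{(1)})^2$.

## 4 Optimal Loss and Output Dimension

In this section, we compute the optimal loss for log-concave data, deduce how it depends on $d$, and extend the results to other values of $\lambda$.

### 4.1 Formula for the Optimal Loss

For $0\le t\le1$, let $\mathcal R_t$ be the set of 1-Lipschitz functions $r:\mathbb R^n\to[0,1]$ with $\mathbb E_Pr^2\le t^2$. Define

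$$T_t(P,Q)=\sup_{r\in\mathcal R_t}\big(\mathbb E_Pr^2-\mathbb E_Qr^2\big).$$

This quantity involves no kernel and only scalar test functions. For $0\le\theta\le1$ it satisfies (Appendix C.1)

$$\tfrac t2W^{(t)}\le T_t\le2tW_2,\qquad \theta^2T_t\le T_{\theta t}\le T_t.\tag{4}$$

**Proposition 2.** *For all $P,Q$ and $d$, we have $R_d\le2T_{s_d}$. Under Assumption 1, we have $R_d\ge c\delta^4T_\rho$. If $P$ is log-concave and not a point mass, then for every $d$ and every $Q$,*

$$R_d(P,Q)\asymp T_{s_d}(P,Q).$$

The lower bound is proved in Appendix A, and the other two statements in Appendix C. For log-concave data, the number of outputs therefore enters only through the single number $s_d$, up to constants. In particular,

$$c\,s_dW^{(s_d)}\le R_d\le\min\{s_d^2,\,4s_dW_2\}.\tag{5}$$

### 4.2 Output Dimension of the Discriminator

**Proposition 3.** *Let $P$ be log-concave and not a point mass, and let $d\le d'$. Then*

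$$\sup_{Q\ne P}\frac{R_{d'}(P,Q)}{R_d(P,Q)}\asymp\frac{s_{d'}^2}{s_d^2}\le\Big\lceil\frac{\min(d',n)}{d}\Big\rceil .$$

*For $P=\mathcal N(0,I_n/n)$ and $d\le d'\le n$, the supremum is of order $d'/d$.*

*Proof.* By Proposition 2 and Eq. 4,

$$R_{d'}\le2T_{s_{d'}}\le2(s_{d'}/s_d)^2T_{s_d}\le C(s_{d'}/s_d)^2R_d.$$

A point mass $Q$ attains the ratio $s_{d'}^2/s_d^2$. The remaining claims follow from Eq. 3 and Eq. 6 below. ∎

### 4.3 General Form of the Loss

**Proposition 4.** *Let $\lambda>-1$ and $\beta=(1+\lambda)/2$.*

*(a) Under Assumption 1, $V_{d,\lambda}\ge c\delta^4\beta T_\rho$ for every $Q$.*

*(b) If $Q\ge(1-\beta)P$ as measures, then $V_{d,\lambda}\le2\beta T_{s_d}$. If $P$ is also log-concave and not a point mass, then $V_{d,\lambda}\asymp\beta T_{s_d}$.*

The condition on $Q$ in (b) is automatic for $\lambda\ge1$.

*Proof.* Part (a) follows from Eq. 2 and Lemma A.2. In (b), $Q'=P+(Q-P)/\beta$ is a probability measure. Eq. 2 gives $V_{d,\lambda}(P,Q)=\beta^2R_d(P,Q')$, and linearity gives $T_t(P,Q')=T_t(P,Q)/\beta$. Now apply Proposition 2. ∎

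## 5 Examples

In this section, we compare the repulsive and attractive losses on a shifted generator and on a generator with outliers.

### 5.1 Setup

Let $P=\mathcal N(0,\Sigma)$ and $d\le n$. Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $\Sigma$, and put $S_d=\sum_{j\le d}\sigma_j^2$. We use the standard estimates

$$\tfrac13\min(1,S_d)\le s_d^2\le\min(1,S_d).\tag{6}$$

For the upper bound, let $J$ be the Jacobian of $D$. Eq. 1 and the Gaussian Poincaré inequality give $\operatorname{Var}_P\Psi\le\mathbb E\operatorname{tr}(\Sigma J^TJ)$. This is at most $S_d$, since $0\preceq J^TJ\preceq I$ and $\operatorname{tr}J^TJ\le d$.

For the lower bound, projection onto the top $d$ eigenvectors gives

$$\operatorname{Var}_P\Psi=1-\prod_{j\le d}(1+2\sigma_j^2)^{-1/2}\ge1-e^{-\min(1,S_d)/2}.$$

### 5.2 Shifted Generator

Let $\Sigma=\sigma^2I_n$ with $0<d\sigma^2\le1$, and let $Q$ be $P$ shifted by $v$. Then

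$$R_d\asymp\sigma\sqrt d\,\min(|v|,\sigma\sqrt d),\qquad V_{d,-1}\asymp\min(|v|^2,1).$$

To check this, take $v$ along the positive first axis and write $s=s_d\asymp\sigma\sqrt d$. We have $W_2\le|v|$. Testing with the length of $[0,s]\cap[x_1,\infty)$ gives

$$W^{(s)}\ge P(0\le x_1\le s/2)\min(|v|,s/2).$$

The first estimate now follows from Eq. 5. For the second, Eq. 1 gives the upper bound, and $D(x)=x_1$ gives $L_G^{\rm mmd}=2(1+2\sigma^2)^{-1/2}\big(1-e^{-|v|^2/(2+4\sigma^2)}\big)$.

The two values cross at shifts of order $\sigma\sqrt d$. Repulsion has the larger value for smaller shifts, and its order stops growing for larger ones.

### 5.3 Generator with Outliers

The next result holds for any $P$ and concerns the feedback that the generator receives.

**Proposition 5.** *Let $\lambda\ge-1$, $\beta=(1+\lambda)/2$, and $Q=(1-\varepsilon)P+\varepsilon N$ with $0<\varepsilon\le1$.*

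*(a) If $\varepsilon<\beta$, then for every $N$ we have $V_{d,\lambda}\le\varepsilon\beta s_d^2$. Moreover, every $D\in\mathcal D_d$ with $L_{D,\lambda}\le0$ satisfies*

$$L_G^{\rm mmd}\le\frac{\beta\varepsilon^2}{\beta-\varepsilon}\,s_d^2.$$

*(b) If $\varepsilon>\beta$ and $N$ is a point mass at $y$, then $\liminf_{|y|\to\infty}V_{1,\lambda}\ge2\varepsilon(\varepsilon-\beta)$.*

*Proof.* Eq. 2 gives

$$-L_{D,\lambda}=\varepsilon\beta(\operatorname{Var}_P\Psi-\operatorname{Var}_N\Psi)-\varepsilon(\beta-\varepsilon)\|\mu_N-\mu_P\|^2.$$

Since $L_G^{\rm mmd}=\varepsilon^2\|\mu_N-\mu_P\|^2$, part (a) follows. For (b), take $D(x)=(|y|/2-|x-y|)_+$. Then both variances tend to zero and $\|\mu_N-\mu_P\|^2\to2$. ∎

For instance, let $P=\mathcal N(0,I_n/n)$, and let half of the generated samples be outliers. Under the repulsive loss, every discriminator that does at least as well as a constant gives $L_G^{\rm mmd}\le d/(2n)$, wherever the outliers lie. A generator loss of constant size then requires $d=\Omega(n)$. Under the attractive loss, one output gives nearly $1/2$ when the outliers lie at a distant point.

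## 6 Discussion

This study gives lower and upper bounds on what the repulsive loss of Wang et al. (2019) can detect. For the attractive loss, Li et al. (2017) studied continuity in the weak topology, and Arbel et al. (2018) bounded the optimized MMD by a Wasserstein distance under a Lipschitz constraint. Liu et al. (2017) compared the topologies of adversarial divergences. These results do not cover the repulsive loss, which is an indefinite quadratic expression with no cross term. We know of no earlier published comparison of its optimal value with a transport distance. Arora et al. (2017) obtained poor approximate equilibria by limiting the number of discriminator parameters. Those in Proposition 1(b) persist for all Lipschitz discriminators.

Several ideas in the proofs come from other areas. The centering in Appendix A is the conformal method of Hersch (1970), related to the barycenter of Douady & Earle (1986). Extracting a core by a minimax argument, as in Appendix B, follows the pattern of Maurey (1974) and Steinhardt et al. (2018). The random maximum used there is a max-stable sketch (see Andoni, 2017). Appendix C.2 adapts the needle argument of Klartag (2017) for the relation between concentration and isoperimetry found by Milman (2009).

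The results concern population losses and do not describe training dynamics. The upper bounds hold for every network class contained in $\mathcal D_d$, while the lower bounds use general Lipschitz maps and have unoptimized constants. When the data has a cluster of mass close to one half, the two radii in Proposition 1 can be far apart. When a large Lipschitz constant already makes $s_1$ of order one, Proposition 3 allows only a constant gain from more outputs. We therefore do not claim that it explains the reported image scores. An analogous formula for the bounded kernel of Wang et al. (2019) is left open.

# Appendices

## A Lower Bound under Dispersion

This section proves the lower bounds in Propositions 1, 2 and 4. Section A.1 encodes a test function as the squared norm of a centered Lipschitz map. Section A.2 turns that map into a discriminator.

### A.1 Centering a Test Function

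**Lemma A.1.** *Suppose Assumption 1 holds, and put $\Lambda=22/\delta$. For every $r\in\mathcal R_\rho$ there is an $F\in\mathcal D_{d+2}$ with*

$$\mathbb E_PF=0,\qquad |F|^2=\Lambda^{-2}(r^2+\rho^2/\delta).$$

*In particular, $|F|\le1$ and $\mathbb E_P|F|^2\le\rho^2$.*

*Proof.* Let $a_0=\rho/\sqrt\delta$ and $a=(r^2+a_0^2)^{1/2}$. The function $a$ is 1-Lipschitz. Define the probability measure $d\nu=a\,dP/\mathbb E_Pa$. Since $a_0\le a\le a_0+r^2/(2a_0)$, every Borel set $B$ satisfies $\nu(B)\le P(B)+\delta/2$.

Let $Y=(h,r):\mathbb R^n\to\mathbb R^{d+1}$, with $h$ from Assumption 1. This map is $\sqrt2$-Lipschitz, and

$$\nu(|Y-z|\le\rho)\le(1-\delta)/2\quad\text{for all }z\in\mathbb R^{d+1}.\tag{S1}$$

*Step 1: a centered unit vector field.* For $\tau>0$, consider

$$\mathcal J(z,\tau)=\mathbb E_\nu\log\frac{|Y-z|^2+\tau^2}{\tau}.$$

The integrand is always at least $\log\tau$. Where $|Y-z|>\rho$, it is also at least $\log(\rho^2/\tau)$. For $\tau\le\rho$, Eq. S1 therefore gives $\mathcal J\ge(1+\delta)\log\rho-\delta\log\tau$.

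Thus $\mathcal J\to\infty$, uniformly in $z$, as $\tau\to0$ or $\tau\to\infty$. It also tends to infinity as $|z|\to\infty$ with $\tau$ in a compact subset of $(0,\infty)$. Hence it has a minimizer $(z,\tau)$. The vanishing of its gradient says that $\mathbb E_\nu u=0$, where

$$u=\frac{\big(2\tau(Y-z),\ |Y-z|^2-\tau^2\big)}{|Y-z|^2+\tau^2}\in\mathbb R^{d+2},\qquad |u|=1.$$

So $F=au/\Lambda$ has the required mean and norm. It remains to bound its Lipschitz constant.

*Step 2: location of the minimizer.* Put $w=\tau^2/(|Y-z|^2+\tau^2)$. The equation $\mathbb E_\nu u=0$ reads $\mathbb E_\nu w=1/2$ and $z=2\mathbb E_\nu[wY]$. By Eq. S1, $1/2\le(1-\delta)/2+\tau^2/\rho^2$, so $\tau\ge\rho\sqrt{\delta/2}$. The last coordinate of $z$ satisfies

$$0\le z_{d+1}\le2\mathbb E_\nu r\le\frac{2\,\mathbb E_P[(a_0+r)r]}{a_0}\le4\rho\le4a_0.$$

Consequently $a\le r+a_0\le|Y-z|+5a_0$ everywhere.

*Step 3: Lipschitz constant.* The map $Y\mapsto u$ is an inverse stereographic projection, and its derivative has norm $2\tau/(|Y-z|^2+\tau^2)$. Almost everywhere, the derivative of the locally Lipschitz map $au$ therefore has norm at most

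$$1+\sqrt2\,\frac{2\tau(|Y-z|+5a_0)}{|Y-z|^2+\tau^2}\le1+\sqrt2\Big(1+\frac{10a_0}{\tau}\Big)\le1+\sqrt2+\frac{20}{\delta}\le\Lambda.\qquad∎$$

### A.2 Proof of the Lower Bounds

We next expand the kernel to second order. An absolute bound on the remainder would be too weak when $Q$ is close to $P$. Instead, we show that the remainder is itself a small multiple of an admissible test function.

**Lemma A.2.** *Under Assumption 1, $\sup_{D\in\mathcal D_d}H(D)\ge T_\rho(P,Q)/(288\Lambda^4)$ for every $Q$.*

*Proof.* Fix $r\in\mathcal R_\rho$ and take $F$ from Lemma A.1. Split its coordinates into blocks $F_1,F_2,F_3$ of sizes $d,1,1$. After padding with zeros, $tF_i\in\mathcal D_d$ for $0<t\le1$.

For $v\ge0$, let $\eta(v)=e^{-v^2/2}-1+v^2/2$. Then

$$\tfrac12(1-e^{-v^2/2})^2\le\eta(v)\le v^4/8,\qquad \eta'(v)=v(1-e^{-v^2/2}).$$

It follows that $0\le(\sqrt\eta)'(v)\le v/\sqrt2$. Define

$$\omega_i(x)=\Big(\mathbb E_{x'\sim P}\,\eta\big(t|F_i(x)-F_i(x')|\big)\Big)^{1/2}.$$

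The argument of $\eta$ is at most $2t$. The triangle inequality in $L^2(P)$ shows that $\omega_i$ is $\sqrt2t^2$-Lipschitz. Also $\omega_i^2\le2t^4$, and

$$\mathbb E_P\omega_i^2\le\tfrac12t^4\,\mathbb E|F_i(x)-F_i(x')|^2\le t^4\rho^2.$$

Hence $\omega_i/(\sqrt2t^2)\in\mathcal R_\rho$, which gives $\int\omega_i^2\,d(P-Q)\le2t^4T_\rho$.

By definition, $H(D)=\int\mathbb E_{x'\sim P}[1-k_D(x,x')]\,d(P-Q)(x)$. Since $F_i$ is centered, $\mathbb E_{x'}|F_i(x)-F_i(x')|^2$ equals $|F_i(x)|^2$ plus a constant. Therefore

$$H(tF_i)=\frac{t^2}{2}\int|F_i|^2\,d(P-Q)-\int\omega_i^2\,d(P-Q).$$

Summing over $i$ and taking the supremum over $r$ yields

$$3\sup_DH(D)\ge\Big(\frac{t^2}{2\Lambda^2}-6t^4\Big)T_\rho.$$

Choose $t^2=1/(24\Lambda^2)$. ∎

By Eq. 2, $R_d\ge2\sup_DH(D)\ge c\delta^4T_\rho$. This is the lower bound in Proposition 2. Together with Eq. 4, it proves Proposition 1(a).

## B Upper Bound under Concentration

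This section proves Proposition 1(b). In Assumption 2, the concentrated majority may depend on the discriminator. Section B.1 extracts a single majority component with small variance under all discriminators. Section B.2 uses it to build the generator.

### B.1 A Common Core

**Lemma B.1.** *Suppose Assumption 2 holds, and put $m=(1+\delta)/2$. There are distributions $P_0,P_1$ with*

$$P=mP_0+(1-m)P_1,\qquad s_d(P_0)^2\le C\delta^{-2}\log(4/\delta)\,\rho^2.$$

*Proof.* Let $\mathcal F$ be the set of 1-Lipschitz functions $r:\mathbb R^n\to[0,1]$ with $P(r=0)\ge\frac12+\delta$. Put

$$K=64/\delta,\qquad b=3K\rho,\qquad M=b^2\log(4/\delta).$$

We first show that every finite convex combination $Z=\sum_i\alpha_ir_i^2$ with $r_i\in\mathcal F$ satisfies

$$P(Z\le M)\ge m.\tag{S2}$$

*Step 1: a random Lipschitz function.* Let $E_i$ be independent standard exponential variables, and put $\xi_i=\sqrt{\alpha_i/E_i}$. We write $\Pr$ for probability over these variables. For constants $c_i\ge0$ and $v>0$,

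$$\Pr\Big(\max_i\xi_ic_i\le v\Big)=\exp\Big(-v^{-2}\sum_i\alpha_ic_i^2\Big).\tag{S3}$$

Such a maximum is either identically zero or has a logarithm whose density is at most $2/e<1$.

The function $f=\max_i\xi_ir_i$ is $\ell$-Lipschitz, where $\ell=\max_i\xi_i$. Let $m_f$ be its least median under $P$. Apply Assumption 2 to $f/\ell$, padded with zeros. A closed interval of mass greater than $1/2$ contains every median, so

$$S=\{x:|f(x)-m_f|\le2\ell\rho\}\quad\text{satisfies}\quad P(S)\ge\tfrac12+\delta.$$

*Step 2: the median is usually small.* For a pair of points, define

$$f_{x'}(x)=\max\{\xi_ir_i(x):r_i(x')=0\},$$

with an empty maximum equal to zero. Call $(x,x')$ *tied* if $f_{x'}(x)$ and $f(x')$ are positive and their logarithms differ by at most $8/K$. For a fixed pair, these two variables depend on disjoint sets of the $E_i$. By independence and the density bound, the pair is tied with probability at most $16/K$.

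Suppose $m_f\ge K\ell\rho$. Then $f$ is positive on $S$, and $\log f$ varies there by at most $\log\frac{K+2}{K-2}\le8/K$. For $x\in S$, choose an index $i$ attaining $f(x)$. The set $S\cap\{r_i=0\}$ has mass at least $2\delta$. Every $x'$ in it has $f_{x'}(x)=f(x)$, so $(x,x')$ is tied.

On this event the tied pairs have $P\otimes P$-measure at least $\delta$. Fubini's theorem and Markov's inequality give

$$\Pr(m_f\ge K\ell\rho)\le\frac{16}{K\delta}=\frac14.$$

*Step 3: proof of Eq. S2.* Eq. S3 gives $\Pr(\ell>2)\le1/4$. With probability at least $1/2$, we therefore have $f\le2(K+2)\rho\le b$ on $S$. On the other hand, if $Z(x)>M$, then Eq. S3 gives $\Pr(f(x)\le b)\le\delta/4$. Averaging $P(f\le b,\ Z>M)$ over the $E_i$, we obtain

$$\tfrac12\Big(\tfrac12+\delta-P(Z\le M)\Big)\le\frac\delta4.$$

This is Eq. S2.

*Step 4: minimax.* The set $\mathcal G=\{g:0\le g\le1/m,\ \mathbb E_Pg=1\}$ is convex and weakly compact in $L^2(P)$. By Eq. S2, the normalized indicator of $\{Z\le M\}$ belongs to $\mathcal G$. Thus $\min_{g\in\mathcal G}\mathbb E_P[gZ]\le M$ for every $Z$ as above.

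For a separately continuous bilinear function on two convex sets, one of them compact, the minimum over the compact set commutes with the supremum over the other (Sion, 1958). So a single $g\in\mathcal G$ satisfies $\mathbb E_P[gr^2]\le M$ for all $r\in\mathcal F$. Set $dP_0=g\,dP$ and $P_1=(P-mP_0)/(1-m)$.

Given $D\in\mathcal D_d$, take $z$ from Assumption 2 and put $r=\min\{1,(|D-z|-\rho)_+\}$. Then $r\in\mathcal F$, and

$$\|\Psi-k(\cdot,z)\|^2\le\min\{2,|D-z|^2\}\le2\rho^2+2r^2.$$

Hence $\operatorname{Var}_{P_0}\Psi\le2\rho^2+2M$. ∎

### B.2 Proof of Proposition 1(b)

Let $Q_0=(P_0+P_1)/2$ and $Q=(1-\delta^2)Q_0+\delta^2N$. Fix $D\in\mathcal D_{d'}$, and write $v_j=\operatorname{Var}_{P_j}\Psi$ and $\Delta=\|\mu_{P_0}-\mu_{P_1}\|$. The variance formula for mixtures gives

$$\operatorname{Var}_P\Psi=\frac{1+\delta}{2}v_0+\frac{1-\delta}{2}v_1+\frac{1-\delta^2}{4}\Delta^2,$$

$$\operatorname{Var}_Q\Psi\ge(1-\delta^2)\operatorname{Var}_{Q_0}\Psi=(1-\delta^2)\Big(\frac{v_0+v_1}{2}+\frac{\Delta^2}{4}\Big).$$

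On subtraction, the terms in $\Delta^2$ cancel and the coefficient of $v_1$ is nonpositive. The coefficient of $v_0$ is $(\delta+\delta^2)/2\le\delta$. Therefore

$$R_{d'}(P,Q)\le\delta\,s_{d'}(P_0)^2.\tag{S4}$$

Apply Eq. 3 to $P_0$, then use Lemma B.1 and $\log(4/\delta)\le4/\delta$. ∎

## C Remaining Proofs

This section proves Eq. 4, completes Proposition 2, and proves Corollary 1.

### C.1 Bounds Valid for All Distributions

*Proof of Eq. 4.* The comparison of $T_{\theta t}$ with $T_t$ follows from $\theta\mathcal R_t\subset\mathcal R_{\theta t}\subset\mathcal R_t$.

For $r\in\mathcal R_t$, we have $r(x)^2-r(y)^2\le2r(x)|x-y|$. Integrating over a coupling and applying Cauchy–Schwarz gives $T_t\le2tW_2$.

By Kantorovich–Rubinstein duality, $W^{(t)}$ is the supremum of $\int f\,d(P-Q)$ over 1-Lipschitz $f:\mathbb R^n\to[0,t]$. For each such $f$, the function $r=\sqrt{t(t+f)/2}$ is 1-Lipschitz and at most $t$. It belongs to $\mathcal R_t$, so $T_t\ge tW^{(t)}/2$. ∎

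*Proof that $R_d\le2T_{s_d}$.* Write $s=s_d$. Fix $D$ for which $g=\operatorname{Var}_P\Psi-\operatorname{Var}_Q\Psi$ is positive, so that $0<g\le s^2$. Let $\Delta=\|\mu_P-\mu_Q\|$ and $r_0=\|\Psi-\mu_Q\|$. The function $r_0$ is 1-Lipschitz and at most $\sqrt2$, and

$$\mathbb E_Pr_0^2\le s^2+\Delta^2,\qquad \mathbb E_Pr_0^2-\mathbb E_Qr_0^2=g+\Delta^2.$$

With $\theta^2=\min\{1/2,\ s^2/(s^2+\Delta^2)\}$, we have $\theta r_0\in\mathcal R_s$. Hence $T_s\ge\theta^2(g+\Delta^2)\ge g/2$, where the last step uses $g\le s^2$. ∎

### C.2 Log-Concave Data

For a Borel set $A$ with $t$-neighborhood $A_t$, let $P^+(A)=\liminf_{t\downarrow0}P(A_t\setminus A)/t$. The Cheeger constant of $P$ is

$$\chi=\inf_{0<P(A)<1}\frac{P^+(A)}{\min\{P(A),1-P(A)\}}.$$

We cite three results.

1. Every 1-Lipschitz real function has variance at most $4/\chi^2$ (Cheeger, 1970; see Milman, 2009).
2. A log-concave density $p$ on $\mathbb R$ has Cheeger constant $2p(\text{median})\ge\sup p$ (Bobkov, 1999).
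3. Suppose $n\ge2$, $P$ has a smooth positive log-concave density, and $0<P(A)<1$. Then there are a 1-Lipschitz function $u$ and a disintegration $P=\int P_I\,d\pi(I)$ into probability measures on intervals $I$ of straight lines, with the following properties for almost every $I$. The function $u$ is an arclength parameter on $I$, the measure $P_I$ has a log-concave density in this parameter, and $P_I(A)=P(A)$. This is Klartag (2017, Theorems 1.4 and 1.5), applied to the nowhere vanishing function $\mathbf 1_A-P(A)$.

**Lemma C.1.** *A log-concave $P$ that is not a point mass satisfies Assumption 1 with $\rho=s_d/512$ and $\delta=1/6$.*

*Proof.* Write $s=s_d>0$. We may assume $n\ge2$, since embedding $\mathbb R$ in $\mathbb R^2$ does not change $s$. First suppose that $P$ has a smooth positive density. We find $h\in\mathcal D_d$ such that

$$P(|h-z|\le s/128)\le1/4\quad\text{for all }z.\tag{S5}$$

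*Case $\chi\ge16/s$.* By Eq. 1, some $h\in\mathcal D_d$ has $\mathbb E|h-\mathbb Eh|^2\ge s^2/2$. For any $z$, the function $g=|h-z|$ has $\mathbb Eg^2\ge s^2/2$. Result 1 gives $\operatorname{Var}g\le s^2/64$, so $\mathbb Eg\ge s/2$. Chebyshev's inequality gives $P(g\le s/4)\le1/4$.

*Case $\chi<16/s$.* Choose $A$ with $P^+(A)\le16\alpha/s$, where $\alpha=\min\{P(A),1-P(A)\}>0$. Apply result 3, and let $M_I$ be the supremum of the density of $P_I$. The set $A_t$ contains the $t$-neighborhood of $A\cap I$ in $I$. Fatou's lemma and result 2 therefore give

$$P^+(A)\ge\alpha\int M_I\,d\pi(I).$$

So the law of $u$ has density at most $\int M_I\,d\pi\le16/s$, and $h=(u,0,\dots,0)$ satisfies Eq. S5.

For general $P$, the convolution $P_\varepsilon=P*\mathcal N(0,\varepsilon^2I_n)$ has a smooth positive log-concave density. Eq. 1 gives $|s_d(P_\varepsilon)^2-s^2|\le2\varepsilon\sqrt n$. Choose $\varepsilon$ so small that $s_d(P_\varepsilon)\ge s/2$ and the added noise has norm above $s/512$ with probability at most $1/12$. The map $h$ obtained for $P_\varepsilon$ then satisfies

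$$P(|h-z|\le s/512)\le P_\varepsilon(|h-z|\le s/256)+\tfrac1{12}\le\tfrac13.\qquad∎$$

Lemmas A.2 and C.1 give $R_d\ge cT_{s_d/512}$. By Eq. 4, $T_{s_d/512}\ge512^{-2}T_{s_d}$. This completes the proof of Proposition 2.

### C.3 Proof of Corollary 1

Suppose all atoms have mass less than $1/2$. For almost every unit vector $e$, the projection $h(x)=e\cdot x$ is injective on the countably many atoms. For almost every $e$, it also maps the nonatomic part of $P$ to a nonatomic measure. This follows from Fubini's theorem, since $e\cdot(x-x')\ne0$ for almost every $e$ when $x\ne x'$.

For such an $e$, the quantity $\sup_zP(|h-z|\le\rho)$ tends to the largest atom mass of $P$ as $\rho\to0$, or to zero if there are no atoms. Thus Assumption 1 holds for some $\rho$ and $\delta$. Proposition 1(a) and $W^{(\rho)}\ge\rho W^{(1)}$ give the linear lower bound.

For the converse, note that $R_d$ vanishes identically if $P$ is a point mass. Otherwise, suppose $P$ has an atom of mass at least $1/2$. Write $P=(P_0+P_1)/2$, where $P_0$ is a point mass and $P_1\ne P_0$. For $0<\varepsilon<1/2$, let $Q=(\frac12-\varepsilon)P_0+(\frac12+\varepsilon)P_1$. In the notation of Section B.2,

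$$\operatorname{Var}_P\Psi-\operatorname{Var}_Q\Psi=-\varepsilon v_1+\varepsilon^2\Delta^2\le2\varepsilon^2.$$

By duality, $W^{(1)}(P,Q)=\varepsilon W^{(1)}(P_0,P_1)$. Letting $\varepsilon\to0$ rules out a linear lower bound.

Finally, suppose an atom has mass greater than $1/2$. For small $\delta$, we can write $P=\frac{1+\delta}2P_0+\frac{1-\delta}2P_1$ with $P_0$ a point mass. The derivation of Eq. S4 uses only this decomposition. It gives $R_d(P,(1-\delta^2)Q_0+\delta^2N)=0$ for every $N$, and at most one choice of $N$ makes this mixture equal to $P$. ∎
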